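# Sharp Order Barriers for Non-commutative Discretize-then-Optimize Algorithms for Poisson Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang showed that a discretize-then-optimize algorithm can match the accuracy of its optimize-then-discretize counterpart without commuting with it. We determine how much more accurate it can be, for unconstrained distributed control of the Poisson equation on uniform grids in the unit interval and square. We consider stable schemes with constant, reflection-symmetric state stencils and banded weight matrices in the objective. The matrices are independent of the control cost $\alpha$, and the right-hand sides are polynomials of bounded degree in $1/\alpha$.

In one dimension, with stencils of radius $r$, the highest order of the control is exactly $8r$, against $4r$ for commutative schemes. In two dimensions, with nine-point stencils, it is exactly six, against four. There, a control of order $q\in(4,6]$ allows a state of order $8-q$ and no higher. If the matrices may depend on $\alpha$, a nine-point scheme reaches order nine in the control. The constructions assume smooth solutions and use derivatives of the data.

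**Keywords:** elliptic optimal control, discretize-then-optimize, compact finite difference method, order barrier, Markov moment problem

## 1. Introduction

A PDE-constrained optimal control problem can be discretized before or after its optimality conditions are derived. The two routes are called discretize-then-optimize (DO) and optimize-then-discretize (OD), and they *commute* when they produce the same discrete system. Commutativity is usually treated as a goal, because its absence can cost accuracy. This has been documented for Runge–Kutta methods by Hager [8] and for discontinuous Galerkin methods by Leykekhman [12].

Liu and Wang [13] showed that commutativity is not necessary. For a Poisson control problem on the square, they obtained fourth-order convergence from a non-commutative combination of the compact nine-point formula and the trapezoidal rule. They also added $H^1$ penalties with a common parameter to both terms of the objective. Their proofs reduce the DO system to the OD system, so non-commutativity is harmless there but brings no gain in order. A fourth-order OD scheme had been given earlier by Borzì [3].

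For a single equation, the limits of compact formulas are well understood. In one dimension, the best formulas with nodal right-hand sides come from Padé approximation [11]. In two dimensions, nine-point formulas for the Poisson equation have consistency order at most six; see Birkhoff and Gulati [2] and the general result of Feng, Han, Michelle and Sim [7, Theorem 3.2]. Order six is also reached for the Helmholtz equation with coefficients that depend on the wavenumber [6, 14]. These results do not settle the question for DO algorithms, where the discrete objective supplies further parameters.

In this work we show that those parameters raise the attainable order, and we find the exact limits. For the admissible schemes of Section 2, whose matrices are independent of $\alpha$ and which include the eight DO schemes tabulated in [13], we prove the following.

1. If both terms of the objective use the same weight matrix, the control has order at most $4r$. This covers the commutative schemes and those eight schemes.
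2. In one dimension, different weight matrices give order $8r$ for every $r$, and no admissible scheme does better.
3. For nine-point stencils in two dimensions, the maximal order is six. Every order gained beyond four in the control is lost in the state, and this trade-off is sharp.

We also construct a nine-point scheme with a ninth-order control and $\alpha$-dependent matrices. All constructions are for smooth solutions and use derivatives of the data.

Several underlying ideas are classical. Gaining order by approximating a filtered unknown is the principle of Butcher's effective order [4], and filters appear in Stolk's Helmholtz scheme [15]. Mass matrices are tuned to cancel dispersion in [1]. Order barriers are derived from rational approximation in [9], and our one-dimensional construction uses the extremal solutions of Markov's moment problem [10]. To our knowledge, the resulting barriers and schemes for optimal control are new.

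Section 2 defines the class of algorithms. Section 3 states the lower bounds, and Section 4 gives the constructions. Section 5 contains two explicit examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Discretize-then-Optimize algorithms with compact finite difference discretizations

Let $\Omega=(0,1)^d$ with $d\in\{1,2\}$, and let $\alpha>0$. As in [13], we consider

$$
\min\ \frac12\int_\Omega (z-g)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx
\quad\text{subject to}\quad -\Delta z=u+f\ \text{ in }\Omega,\quad z=0\ \text{ on }\partial\Omega .
$$

The solution is characterized by

$$
-\Delta z-u=f,\qquad -\Delta p+z=g,\qquad \alpha u=p,\qquad z=p=0\ \text{ on }\partial\Omega. \tag{1}
$$

Let $h=1/N$ and let $\Omega_h$ be the set of interior grid points. We use the inner product $(v,w)=h^d\sum_{\Omega_h}vw$, its norm $\|\cdot\|$, and the maximum norm $\|\cdot\|_\infty$. Positive constants $c$ and $C$ are independent of $h$, and $a\asymp b$ means $cb\le a\le Cb$.

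Let $A_j$ be the matrix with stencil $[-1,\,2,\,-1]$ in direction $j$ and zero boundary values. Put $A=(A_1,\dots,A_d)$, so that $-\Delta_h=h^{-2}\sum_jA_j$. For a multi-index $k$ and an integer $n$, set

$$
\phi_k=2^{d/2}\prod_j\sin(k_j\pi x_j),\qquad \lambda_k=\pi^2|k|^2,\qquad \sigma_n=4\sin^2\frac{n\pi h}2,\qquad \sigma_k=(\sigma_{k_1},\dots,\sigma_{k_d}).
$$

Then $P(A)\phi_k=P(\sigma_k)\phi_k$ for every polynomial $P$. The exact Laplacian is represented by

$$
\Lambda(s)=\sum_j\Theta(s_j),\qquad \Theta(s)=4\arcsin^2\frac{\sqrt s}2=s+\frac{s^2}{12}+\frac{s^3}{90}+\frac{s^4}{560}+\cdots,
$$

in the sense that $\Lambda(\sigma_k)=h^2\lambda_k$.

A DO algorithm solves

$$
\min\ \tfrac12(M_hz_h,z_h)-(b_2,z_h)+\tfrac\alpha2(W_hu_h,u_h)-(b_3,u_h)
\quad\text{subject to}\quad F_hz_h-R_hu_h=b_1 .
$$

For symmetric matrices, its optimality system is

$$
\text{(DO)}\qquad F_hz_h-R_hu_h=b_1,\qquad F_hp_h+M_hz_h=b_2,\qquad \alpha W_hu_h-R_hp_h=b_3. \tag{2}
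$$

We call the scheme **admissible of radius $r$** if the following conditions hold as $h\to0$.

- **(A1)** $F_h=h^{-2}F(A)$ and $R_h=R(A)$, where $F$ and $R$ are real polynomials of degree at most $r$ in each variable. Their coefficients may depend on $h$. The matrix $F_h$ is invertible, and $S_h=F_h^{-1}R_h$ satisfies $\|S_h\|\le C$.
- **(A2)** $M_h$ and $W_h$ are symmetric and couple only nodes at most $rh$ apart in each coordinate. They satisfy $M_h,W_h\succeq cI$, and $\|M_h\phi_k\|+\|W_h\phi_k\|$ stays bounded for each fixed $k$.
- **(A3)** The four matrices do not depend on $\alpha$, $f$ or $g$. The vectors $b_i$ are polynomials in $1/\alpha$ of degree at most a fixed $J$, with coefficients that depend arbitrarily on $f$, $g$ and $h$.

The entries of $M_h$ and $W_h$ may vary from node to node, as Simpson's weights do. After the objective is divided by $1+\gamma$, the eight DO schemes in [13, Tables 1 and 2] are admissible with $r=1$, $J=0$ and

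$$
M_h=W_h=(Q_h-\gamma\Delta_h)/(1+\gamma).
$$

Here $Q_h$ holds the trapezoidal or Simpson weights, and $\gamma=\gamma(h)\ge0$ is arbitrary.

The OD algorithm that applies the formula $(F_h,R_h)$ to both differential equations in (1) corresponds to $M_h=W_h=R_h$. We call this case **commutative**.

## 3. Order barriers for Discretize-then-Optimize algorithms

The lower bounds use only finitely many analytic test problems:

$$
f=0,\qquad g=\lambda_k\phi_k,\qquad u=\frac{\phi_k}{\alpha+\lambda_k^{-2}},\qquad z=\frac u{\lambda_k}. \tag{3}
$$

Put $n_0=4r+5$ and $K=(r+1)\big((r+1)n_0+1\big)+n_0$. Fix any $J+2$ distinct positive values of $\alpha$. Taking maxima over these values and over $k\in\{1,\dots,K\}^d$, define

$$
E_u=\max\|u_h-u\|,\qquad E=\max\big(\|u_h-u\|+\|z_h-z\|\big).
$$

The first step removes the right-hand sides and the variable weights from the problem.

**Lemma 3.1.** *Consider an admissible scheme of radius $r$ and a sequence of meshes along which $E_u\to0$. There are real polynomials $M$ and $W$, depending on $h$ and of degree at most $r$ in each variable, with the following property. At the points $\sigma_k$, $k\in\{1,\dots,n_0\}^d$, the function $T=R\Lambda/F$ satisfies*

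$$
M\asymp W\asymp|T|\asymp1,\qquad W=MT^2+O(E_u),\qquad T=1+O(E). \tag{4}
$$

*If $M_h=W_h$, then $M=W$.*

*Proof.* See Appendix A. ∎

Accuracy of both variables thus requires $T\approx1$. Accuracy of the control alone requires only $T^2\approx W/M$, and the two conditions lead to different barriers.

**Theorem 3.1.** *Let $d\in\{1,2\}$ and $r\ge1$. For every admissible scheme of radius $r$, there is $c>0$ such that, for all small $h$,*

$$
E_u\ge ch^{8r}\qquad\text{and}\qquad E\ge ch^{4r}.
$$

*If $M_h=W_h$, then also $E_u\ge ch^{4r}$.*

*Proof.* See Appendix B. ∎

**Theorem 3.2.** *Let $d=2$. For every admissible scheme of radius one, there is $c>0$ such that, for all small $h$,*

$$
E_u\ge ch^6\qquad\text{and}\qquad E_u\,E\ge ch^8 .
$$

*Proof.* See Appendix C. ∎

In particular, if $E_u=O(h^q)$ with $q>4$, then the largest state error on the test problems is at least $ch^{8-q}$. Since $\|v\|\le\|v\|_\infty$, all these bounds also hold in the maximum norm.

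## 4. Non-commutative Discretize-then-Optimize algorithms of maximal order

We now let $W/M$ cancel the error of the state equation. The discrete state will approximate a filtered version $\mathcal Tz$ of $z$ to high order, while $u_h$ will approximate $u$ itself.

We call right-hand sides **local** if each entry is a linear combination of a bounded number of derivatives of $f$ and $g$, taken at the node and at the boundary nodes in its stencil. They are constructed in Appendix D.

For $d=2$, write $\Sigma=s_1+s_2$ and $\Pi=s_1s_2$. Given $\mu\in[2,4]$, put $\beta=h^{\mu-2}/60$ and define

$$
\begin{aligned}
&F=\Sigma-\tfrac16\Pi, && R=1-\big(\tfrac1{12}+\beta\big)\Sigma+\tfrac7{360}\Pi,\\
&M_h=I-\gamma_z\Delta_h, && \gamma_z=h^2\Big(\frac1{240\beta}-\frac1{12}+\frac\beta2\Big),\\
&W_h=I-\gamma_u\Delta_h, && \gamma_u=\gamma_z-2\beta h^2 .
\end{aligned} \tag{5}
$$

Here $F_h$ is the nine-point matrix of [13], and $M_h$ and $W_h$ have the form of the $H^1$-regularized trapezoidal weights used there. The averaging stencil is modified, and the two penalty parameters differ.

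**Theorem 4.1.** *Let $d=2$ and $\mu\in[2,4]$. With suitable local right-hand sides, (5) is an admissible scheme of radius one. If the solution of (1) is in $C^\infty(\overline\Omega)$, then*

$$
\|u_h-u\|_\infty\le Ch^{8-\mu},\qquad \|z_h-z\|_\infty\le Ch^{\mu}.
$$

*Proof.* See Appendix D. ∎

Both bounds of Theorem 3.2 are therefore sharp. In one dimension, Theorem 3.1 is sharp for every radius.

**Theorem 4.2.** *Let $d=1$ and $r\ge1$. There is an admissible scheme of radius $r$, with local right-hand sides, such that*

$$
\|u_h-u\|_\infty\le Ch^{8r},\qquad \|z_h-z\|_\infty\le Ch^2
$$

*whenever the solution of (1) is in $C^\infty(\overline\Omega)$. For such solutions, a commutative admissible scheme based on the classical Padé formula has order $4r$ in both variables.*

*Proof.* See Appendix E. ∎

**Table 1.** Maximal order of the control among admissible schemes, for smooth solutions.

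| Stencils | Commutative, or $M_h=W_h$ | All admissible schemes | Proof |
|---|---|---|---|
| $d=1$, radius $r$ | $4r$ | $8r$ | Theorems 3.1, 4.2 |
| $d=2$, nine points | $4$ | $6$ | Theorems 3.1, 3.2, 4.1; [13, Theorem 2.2] |

**Remark 4.1.** Better treatment of the data cannot produce this gain by itself, because the barrier $4r$ allows all right-hand sides satisfying (A3).

The independence of the matrices from $\alpha$ is a real restriction. The function $v=z+i\sqrt\alpha\,u$ solves

$$
-\Delta v+i\alpha^{-1/2}v=f+i\alpha^{-1/2}g,
$$

so Helmholtz formulas such as those in [6, 14] suggest $\alpha$-dependent nine-point OD schemes of order six. Non-commutative schemes go beyond that order too.

**Theorem 4.3.** *Let $d=2$ and fix $\alpha>0$. For small $h$ there is a scheme (2) with constant nine-point stencils depending on $\alpha$ and $h$, positive definite $M_h$ and $W_h$, and local right-hand sides, such that*

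$$
\|u_h-u\|_\infty\le Ch^9,\qquad \|z_h-z\|_\infty\le Ch^2
$$

*whenever the solution of (1) is in $C^\infty(\overline\Omega)$.*

*Proof.* See Appendix F. ∎

We do not claim that nine is maximal in this larger class.

## 5. Explicit examples

**Example 1** (three points, eighth order). Let

$$
F=s,\qquad R=1-\frac{a_1s}{12},\qquad M=1-\frac{a_2s}{12},\qquad W=1-\frac{a_3s}{12}.
$$

We have $2\log(\Theta/s)=\frac16s+\frac{11}{720}s^2+\frac{191}{90720}s^3+O(s^4)$. Hence $W=M(R\Theta/F)^2+O(s^4)$ holds exactly when

$$
2a_1^j+a_2^j-a_3^j=2,\ \tfrac{22}5,\ \tfrac{382}{35}\qquad\text{for } j=1,2,3 .
$$

The first two equations are solved by

$$
a_1=1-t,\qquad a_2=1+\frac t2+\frac3{5t},\qquad a_3=a_2-2t .
$$

The third becomes $175t^4-420t^2-200t+252=0$, whose left side changes sign on $[0.60,0.61]$. The root there gives $(a_1,a_2,a_3)\approx(0.394,\,2.293,\,1.080)$. All three values lie in $(0,3)$, so $R(A)$, $M(A)$ and $W(A)$ are positive definite.

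**Example 2** (nine points, sixth order). For $\mu=2$, the scheme (5) has

$$
R_h=\frac1{360}\begin{bmatrix}7&22&7\\22&244&22\\7&22&7\end{bmatrix},\qquad
\gamma_z=\frac{21}{120}h^2,\qquad \gamma_u=\frac{17}{120}h^2 .
$$

Its filter is $\mathcal T=1+\frac{h^2}{60}\Delta+\frac{h^4}{720}\big(\partial_1^4+\partial_2^4+2\Delta^2\big)$. If $f$ and $g$ are finite sine sums, the boundary corrections vanish. Up to $O(h^6)$ changes in the right-hand sides, the algorithm then minimizes

$$
\tfrac12\big((I-\gamma_z\Delta_h)(z_h-\mathcal Tg),\,z_h-\mathcal Tg\big)+\tfrac\alpha2\big((I-\gamma_u\Delta_h)u_h,\,u_h\big)
$$

subject to $F_hz_h=R_h(u_h+f)$. The constraint is only second-order accurate, yet the minimizing control is sixth-order accurate.

## 6. Conclusions

Within the admissible class, commutativity limits the accuracy of the control. Giving it up doubles the maximal order in one dimension, and raises it from four to six for nine-point stencils. The fourth-order accuracy in [13] is the best possible for that stencil size when the state and the control must have the same order.

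We have not determined the maximal order for $d=2$ and $r\ge2$, or for $\alpha$-dependent matrices. Control constraints, variable coefficients and curved boundaries are outside our analysis.

## Appendix A. Proof of Lemma 3.1: reduction to polynomial symbols

Write $M_{kl}=(M_h\phi_k,\phi_l)$, $W_{kl}=(W_h\phi_k,\phi_l)$ and $S_h\phi_k=S_k\phi_k$. Then $\lambda_kS_k=T(\sigma_k)$.

**Step 1: removing the right-hand sides.** Eliminating $z_h$ and $p_h$ from (2) gives

$$
(\alpha W_h+S_hM_hS_h)u_h=b:=b_3+S_h(b_2-M_hF_h^{-1}b_1). \tag{6}
$$

For the test problem (3), insert $u_h=u+(u_h-u)$, take the inner product with $\phi_l$, and multiply by $1+\lambda_k^{-2}/\alpha$. By (A1) and (A2), for $k,l\in\{1,\dots,K\}^d$,

$$
W_{kl}+\alpha^{-1}S_kS_lM_{kl}-(1+\lambda_k^{-2}\alpha^{-1})(b,\phi_l)=O(E_u).
$$

The left side is a polynomial of degree at most $J+1$ in $1/\alpha$, and the estimate holds at $J+2$ fixed points. By Lagrange interpolation it also holds at $1/\alpha=-\lambda_k^2$. Thus

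$$
W_{kl}=\lambda_k^2S_kS_lM_{kl}+O(E_u). \tag{7}
$$

Since $M_{kk}\asymp W_{kk}\asymp1$, the case $l=k$ gives $|S_k|\asymp1$. Interchanging $k$ and $l$ in (7) then gives

$$
M_{kl}=O(E_u),\qquad W_{kl}=O(E_u)\qquad\text{if }|k|\ne|l|. \tag{8}
$$

Next, $z_h=S_hu_h+F_h^{-1}b_1$ implies

$$
\frac{S_k-\lambda_k^{-1}}{\alpha+\lambda_k^{-2}}+(F_h^{-1}b_1,\phi_k)=O(E).
$$

The same multiplication and interpolation give $T(\sigma_k)=1+O(E)$.

**Step 2: removing the variable weights.** Let $B$ be $M_h$ or $W_h$. By (7), it remains to show that $(B\phi_k,\phi_k)$ agrees up to $O(E_u)$ with a polynomial in $\sigma_k$ of the required degree, for $k\in\{1,\dots,n_0\}^d$.

Define $\phi_k$ for all $k\in\mathbb Z^d$ by the same formula. With $\epsilon k$ denoting the componentwise product, put

$$
B(n,k)=2^{-d}\sum_{\epsilon\in\{\pm1\}^d}(B\phi_{n+\epsilon k},\phi_{n-\epsilon k}).
$$

In this sum, the entry of $B$ coupling the nodes $x$ and $y$ is multiplied by $h^d$ times

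$$
\prod_{j=1}^d\Big[\cos\big(n_j\pi(x_j-y_j)\big)\cos\big(k_j\pi(x_j+y_j)\big)-\cos\big(n_j\pi(x_j+y_j)\big)\cos\big(k_j\pi(x_j-y_j)\big)\Big].
$$

Because $|x_j-y_j|\le rh$, the first term in each bracket is a polynomial of degree at most $r$ in $\sigma_{n_j}$. The second term is such a polynomial in $\sigma_{k_j}$.

Let $L_1=1$ and $L_2=(r+1)n_0+1$. In the variable $n_j$, apply the functional

$$
v\longmapsto v(0)-\sum_{i=1}^{r+1}\ell_{ij}\,v(iL_j),
$$

where the $\ell_{ij}$ are the Lagrange weights for extrapolation from the points $\sigma_{iL_j}$ to $0$. These weights stay bounded as $h\to0$. The functional annihilates the first term of the $j$th bracket. Applying it for every $j$ therefore turns $B(n,k)$ into a polynomial in $\sigma_k$ of degree at most $r$ in each variable.

The contribution of $n=0$ is $(-1)^d(B\phi_k,\phi_k)$. For every other $n$ that occurs, the choice of $L_2$ ensures that

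$$
|n+\epsilon k|^2-|n-\epsilon k|^2=4\sum_j\epsilon_jn_jk_j\ne0 .
$$

All indices are at most $K$ in absolute value. These other contributions are therefore zero or, by (8), of size $O(E_u)$. Equal matrices give equal polynomials. ∎

## Appendix B. Proof of Theorem 3.1: the barriers $8r$ and $4r$

The map $s=2-2\cos\theta$ takes the half-strip $0<\operatorname{Re}\theta<\pi$, $\operatorname{Im}\theta>0$ conformally onto the upper half-plane, and $\Theta(s)=\theta^2$. Hence $\Theta$ is analytic in $\mathbb C\setminus[4,\infty)$, vanishes only at $0$, and is $O(\log^2|s|)$ at infinity. At the point $s=4\cosh^2(y/2)$, $y>0$, on the upper side of the cut,

$$
\Theta=(\pi+iy)^2,\qquad \operatorname{Im}\Theta=2\pi y,\qquad \operatorname{Im}\Theta^2=4\pi y(\pi^2-y^2). \tag{9}
$$

**Lemma B.1.** *Let $\nu\in\{1,2\}$, and let $D\ne0$ be a real polynomial of degree at most $m$. If the Taylor coefficients of $D\Theta^\nu$ of orders $m+1,\dots,m+n$ vanish, then $D$ changes sign at least $n-\nu+1$ times in $(4,\infty)$.*

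*Proof.* By Cauchy's formula, the coefficient of order $j>m$ is

$$
\frac1\pi\int_4^\infty D(s)\operatorname{Im}\Theta^\nu(s+i0)\,s^{-j-1}\,ds .
$$

So $s^{-m-2}D\operatorname{Im}\Theta^\nu$ is orthogonal to all polynomials in $1/s$ of degree less than $n$, and it must change sign at least $n$ times. By (9), $\operatorname{Im}\Theta^\nu$ changes sign $\nu-1$ times. ∎

We argue by contradiction along a sequence of meshes, passing to subsequences as needed. If $d=2$, we fix $k_1$ and restrict all symbols to the line $s_1=\sigma_{k_1}$. In either dimension we then have one variable $s$, and $\Lambda=\Theta+O(h^2)$. At the *sample points* $\sigma_1,\dots,\sigma_{n_0}$ we have $\Lambda\asymp h^2$, and (4) gives

$$
WF^2-MR^2\Lambda^2=O(E_u)\,MR^2\Lambda^2,\qquad F-R\Lambda=O(E)\,R\Lambda . \tag{10}
$$

These relations are unchanged if either pair $(F,R)$ or $(M,W)$ is multiplied by a positive constant. We may therefore assume that $R$ and $M$ have unit coefficient norm and converge to nonzero polynomials $R_*$ and $M_*$.

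We use two facts about divided differences of order $j$ at the sample points.

- Values of size $O(\delta)$ give differences of size $O(\delta h^{-2j})$.
- For analytic functions converging uniformly near $0$, the differences converge to the $j$th Taylor coefficient of the limit.

Suppose $E_u=o(h^{8r})$. Then $WF^2-MR^2\Lambda^2=o(h^{8r+4})$ at the sample points. Since $\deg(WF^2)\le3r$, the coefficients of $M_*R_*^2\Theta^2$ of orders $3r+1,\dots,4r+2$ vanish. By Lemma B.1, $M_*R_*^2$ changes sign at least $r+1$ times. This is impossible, because $R_*^2\ge0$ and $\deg M_*\le r$.

Suppose $E=o(h^{4r})$. Then $F-R\Lambda=o(h^{4r+2})$ at the sample points. Using $2r+2$ of them, we find that the coefficients of $R_*\Theta$ of orders $r+1,\dots,2r+1$ vanish. By Lemma B.1, $R_*$ changes sign at least $r+1$ times, which is again impossible.

Finally, suppose $M_h=W_h$ and $E_u=o(h^{4r})$. By (4), $T=\pm1+o(h^{4r})$ at each sample point. At least $2r+2$ of these points have the same sign. The preceding argument applies to them, with $\pm F$ in place of $F$. ∎

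## Appendix C. Proof of Theorem 3.2: the nine-point barriers

We keep the notation of Appendix B. Now $r=1$ and $n_0=9$.

**Step 1: the bound $E_u\ge ch^6$.** Suppose $E_u=o(h^6)$. Fix $k_1\in\{1,\dots,5\}$, and restrict and normalize as before. By (10), $WF^2-MR^2\Lambda^2=o(h^{10})$ at the sample points. Hence the coefficients of $M_*R_*^2\Theta^2$ of orders four and five vanish, and $WF^2$ converges to the cubic Taylor polynomial of this function.

By Lemma B.1, the linear polynomial $M_*$ has a zero in $(4,\infty)$, so $M_*(0)\ne0$. Also $R_*(0)\ne0$, since otherwise $R_*=\pm s$ and the coefficient of order four would be $M_*(0)$. The limit of $WF^2$ therefore has a zero of order exactly two at $0$.

Write $WF^2=\hat W\hat F^2$, where $\hat F$ is $F$ scaled to unit coefficient norm. Along a subsequence, $\hat F$ and $\hat W$ converge to nonzero polynomials of degree at most one. The double zero must come from $\hat F^2$, so the limit of $\hat W$ does not vanish at $0$.

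It follows that $\chi=(MR^2/\hat W)^{1/2}$ is analytic, with $|\chi|\asymp1$, on a fixed disc about $0$. At each sample point, $\hat F^2-\chi^2\Lambda^2=o(h^{10})$ and $\chi\Lambda\asymp h^2$. Therefore

$$
\hat F=\pm\chi\Lambda+o(h^8),
$$

and five of the nine points have the same sign.

Interpolate $\hat F\mp\chi\Lambda$ at these five points and evaluate at $\zeta=2-2\cosh(k_1\pi h)$. The Lagrange weights are bounded and the remainder is $O(h^{10})$. Since $\Theta(\zeta)=-(k_1\pi h)^2$, we have $\Lambda=0$ at $\zeta$. Thus $\hat F(\zeta)=o(h^8)$.

Now scale the bivariate polynomial $F$ to unit coefficient norm. Its restrictions to the five lines have bounded norm, so

$$
F(2-2\cos\theta,\;2-2\cosh\theta)=o(h^8)\qquad\text{at }\theta=\pi h,\dots,5\pi h .
$$

Take divided differences in $\theta^2$ and pass to a limit. We obtain a nontrivial combination

$$
c_0+c_1\cos\theta+c_2\cosh\theta+c_3\cos\theta\cosh\theta=O(\theta^{10}).
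$$

This is excluded by the classical obstruction for nine-point formulas. Indeed, $\cos\theta\cosh\theta=\sum_n(-4)^n\theta^{4n}/(4n)!$, so the terms $\theta^2$, $\theta^4$ and $\theta^8$ give

$$
c_1=c_2,\qquad c_1+c_2=4c_3,\qquad c_1+c_2=-16c_3 .
$$

Hence $c_1=c_2=c_3=0$, and then $c_0=0$, a contradiction.

**Step 2: the bound $E_uE\ge ch^8$.** Suppose $E_uE=o(h^8)$. By Theorem 3.1 and Step 1, $E_u=o(h^4)$ and $E=o(h^2)$. Restrict to $s_1=\sigma_1$ and normalize $R$. This time, keep the scaling $M\asymp1$ from (4).

By (10), $F-R\Lambda=O(Eh^2)=o(h^4)$ at the sample points. The second Taylor coefficient of $R_*\Theta$ therefore vanishes. So $R_*=c_*(1-s/12)$ with $c_*\ne0$, and

$$
(R_*\Theta)^2=c_*^2\big(s^2+s^4/120+O(s^5)\big).
$$

Let $Z=R^2\Lambda^2$. Its fourth divided differences tend to $c_*^2/120$, and its fifth are bounded. Its third are $O(Eh^{-2})$, because $F^2$ is quadratic and $Z-F^2=O(Eh^4)$ at the sample points.

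Since $M$ is linear and $WF^2$ is cubic, (10) and Leibniz's rule give, for $j=4,5$,

$$
M(\sigma_1)\,Z[\sigma_1,\dots,\sigma_{j+1}]+M'\,Z[\sigma_2,\dots,\sigma_{j+1}]=O(E_uh^{4-2j}).
$$

The case $j=5$ and Step 1 give $M'=O(1+E_uh^{-6})=O(E_uh^{-6})$. The case $j=4$ then gives

$$
1\le C\big(E_uh^{-4}+E_uEh^{-8}\big)\to0,
$$

a contradiction. ∎

## Appendix D. Proof of Theorem 4.1: the accuracy of the scheme (5)

Put $X_j=-\partial_j^2$ and $\lambda=\sum_jX_j=-\Delta$. An *even operator* is a polynomial in the $X_j$. A *data expression* is a sum of even operators applied to $f$ and $g$.

Extend all functions smoothly beyond $\overline\Omega$. If $P_h$ is a polynomial in $A$, let $P_h^\circ v$ be the result of applying its stencil to the true values of $v$, including those at boundary and exterior nodes. Taylor's theorem expands $P_h^\circ$ in even operators through the substitution

$$
s_j=2-2\cos\big(h\sqrt{X_j}\big)=h^2X_j-\tfrac1{12}h^4X_j^2+\cdots. \tag{11}
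$$

Under this substitution, $\Lambda$ becomes $h^2\lambda$. The next lemma serves all three constructions.

**Lemma D.1.** *Let $d=1$ or $r=1$, and let the solution of (1) be smooth. Suppose the four matrices are polynomials in $A$ of degree at most $r$ in each variable, with*

$$
\begin{gathered}
F_h\succeq-c\Delta_h,\qquad 0\preceq M_h\preceq-C\Delta_h,\qquad W_h\succeq cI,\\
\|S_h\|+\|W_h^{-1}R_h\|+\|W_h^{-1}\|_\infty\le C.
\end{gathered} \tag{12}
$$

*Let $\tilde z$ and $\tilde p$ be sums of even operators, with bounded degrees and coefficients, applied to $z$, $p$ and $g$. Suppose that*

$$
F_h^\circ\tilde z-R_h^\circ u,\qquad F_h^\circ\tilde p+M_h^\circ\tilde z,\qquad W_h^\circ p-R_h^\circ\tilde p \tag{13}
$$

*equal data expressions of bounded degree up to $O(h^q)$, uniformly on $\Omega_h$. Then there are local right-hand sides for which $\|u_h-u\|_\infty+\|z_h-\tilde z\|_\infty\le Ch^q$.*

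*Proof.* On each side of $\Omega$, every even operator applied to $z$ or $p$ equals a data expression whose coefficients are polynomials in $1/\alpha$. On $x_1=0$, for example, this follows by induction on the power of $X_1$ from

$$
X_2^jz=X_2^jp=0,\qquad X_1z=p/\alpha+f-X_2z,\qquad X_1p=g-z-X_2p .
$$

The first identity holds on that side, and the other two hold throughout $\overline\Omega$. The terms with $X_2$ are absent when $d=1$.

The product $P_hv$ applies the stencil to the odd extension of the grid function $v|_{\Omega_h}$. Hence, for $r=1$, the difference $P_hv-P_h^\circ v$ involves only boundary values of $v$. For $d=1$ it also involves $v(jh)+v(-jh)$ and $v(1+jh)+v(1-jh)$ for $j<r$. The Taylor expansions of these sums contain only even derivatives at the endpoints. So, for $v\in\{\tilde z,\tilde p,u,p\}$, the difference is determined by boundary values of data expressions, up to any prescribed power of $h$.

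Define $b_1,b_2,b_3$ as the data expressions for (13), plus these boundary corrections computed to $O(h^q)$. The errors $e_z=z_h-\tilde z$, $e_p=p_h-\tilde p$ and $e_u=u_h-u$ then solve (2) with right-hand sides $\delta_i$ satisfying $\|\delta_i\|_\infty\le Ch^q$.

All the matrices are diagonal in the sine basis. By (6) and (12), $\|W_he_u\|\le Ch^q$, and so $\|R_he_u\|\le Ch^q$. The first two equations of (2) now give, in turn,

$$
\|\Delta_he_z\|\le Ch^q,\qquad \|\Delta_he_p\|\le Ch^q .
$$

We use the discrete Sobolev inequality $\|v\|_\infty\le C\|\Delta_hv\|$ [13, Lemma 2.1]. For $d\le2$ it follows from the sine expansion and $\sum_k|k|^{-4}<\infty$. It bounds $e_z$ and $W_h^{-1}R_he_p$ by $Ch^q$ in the maximum norm. Finally, $\alpha e_u=W_h^{-1}\delta_3+W_h^{-1}R_he_p$. ∎

**A sufficient condition on the symbols.** Let $M_h=M(A)$ and $W_h=W(A)$, with $F(0)=0$ and $R(0)=1$. Suppose a power series $T$ with $T(0)=1$ satisfies

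$$
FT=R\Lambda+O(|s|^{m+1}),\qquad W=MT^2+O(|s|^m). \tag{14}
$$

Then $FW/R=MT\Lambda+O(|s|^{m+1})$ as well. Substitute (11) into $T$ and $W/R$, and keep the terms of degree less than $m$ in the $X_j$. Call the resulting operators $\mathcal T$ and $\mathcal V$, and put $\tilde z=\mathcal Tz$ and $\tilde p=\mathcal Vp$.

Up to $O(h^{2m})$, the three quantities in (13) are

$$
R(\lambda z-u)=Rf,\qquad MT(\lambda p+z)=MTg,\qquad 0,
$$

where $R$ and $MT$ are truncated in the same way. Thus, under (12), Lemma D.1 applies with $q=2m$. The right-hand sides satisfy (A3), because $\alpha$ enters only through the boundary corrections.

**Verification for (5).** We have

$$
\Lambda=\Sigma+\tfrac1{12}(\Sigma^2-2\Pi)+\tfrac1{90}(\Sigma^3-3\Sigma\Pi)+O(|s|^4)
=F\cdot\big(1+\tfrac1{12}\Sigma+\tfrac1{90}\Sigma^2-\tfrac7{360}\Pi\big)+O(|s|^4).
$$

Multiplying by $R$ gives the first relation in (14), with $m=3$ and

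$$
T=1-\beta\Sigma+\Big(\frac1{240}-\frac\beta{12}\Big)\Sigma^2 .
$$

Put $\omega=\gamma_z/h^2$. Then $M=1+\omega\Sigma$ and $T^2=1-2\beta\Sigma+2\beta\omega\Sigma^2+O(|s|^3)$. Hence $MT^2$ agrees with $W=1+(\omega-2\beta)\Sigma$ through degree two.

The coefficients of $F$, $R$ and $T$ are bounded. Those of $M$ and $W$ are $O(1/\beta)$, and they enter (13) linearly. The remainders are therefore $O(h^6/\beta)=O(h^{8-\mu})$. The coefficients of $\mathcal V$ are bounded because $h^2/\beta\le60$.

Since $0\le\Pi\le2\Sigma$ on $[0,4]^2$, we have $F_h\succeq-\frac23\Delta_h$. Moreover, $\|R_h\|\le C$ and $0<\gamma_u<\gamma_z\le\frac14$. The discrete maximum principle gives $\|W_h^{-1}\|_\infty\le1$. This proves (12), (A1) and (A2).

Lemma D.1 applies with $q=8-\mu\ge\mu$. The state estimate follows from $\mathcal Tz-z=O(\beta h^2+h^4)=O(h^\mu)$. ∎

## Appendix E. Proof of Theorem 4.2: the schemes of order $8r$

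We seek polynomials $F$, $R$, $M$, $W$ of degree $r$ with

$$
W=M\,(R\Theta/F)^2+O(s^{4r}), \tag{15}
$$

such that $F/s$, $R$, $M$ and $W$ are products of factors $1-xs/4$ with $0<x<1$.

This suffices. Each matrix $I-xA/4$ is positive definite and diagonally dominant with margin $1-x$, so (12), (A1) and (A2) hold. Also (14) holds with $T=R\Theta/F$ and $m=4r$, and $\mathcal Tz-z=O(h^2)$.

Example 1 provides such polynomials for $r=1$. Let $r\ge2$ and $n=4r-1$.

**Step 1: a moment problem.** For $x=\operatorname{sech}^2(y/2)\in(0,1)$ with $y>0$, put $\eta(x)=\frac4\pi\arctan(y/\pi)$. By (9), the imaginary part of $2\log(\Theta/s)$ at $s=4/x+i0$ is $\pi\eta(x)$. Cauchy's formula gives

$$
2\log\frac{\Theta(s)}s=\int_0^1\frac{s}{4-sx}\,\eta(x)\,dx. \tag{16}
$$

The function $\eta$ decreases from $2$ to $0$. With $a=0.16$ and $I=[0.4,0.9]$,

$$
\eta<1\ \text{ on }[a,1),\qquad \tfrac14\le\eta\le\tfrac34\ \text{ on }I. \tag{17}
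$$

The first bound follows from $\cosh(\pi/2)>2.5$. For the second, the endpoints of $I$ correspond to

$$
y=\operatorname{arcosh}4<2.07<\pi\tan\tfrac{3\pi}{16},\qquad y=\operatorname{arcosh}\tfrac{11}9>0.65>\pi\tan\tfrac\pi{16}.
$$

For $\tau\in[a,1]$, let $U_\tau$ equal $2$ on $(0,\tau)$ and $1$ on $(\tau,1)$. Then $0<\eta<U_\tau$. Over monic real polynomials $P$ of degree $n$, minimize the coercive functional

$$
\mathcal N_\tau(P)=\int_0^1\max\{\eta P,\ (\eta-U_\tau)P\}\,dx .
$$

It is differentiable, because $P\ne0$ almost everywhere. At a minimizer, the function $\psi=\eta-U_\tau\mathbf 1_{\{P<0\}}$ therefore satisfies

$$
\int_0^1\psi(x)\,x^j\,dx=0,\qquad 0\le j<n. \tag{18}
$$

Since $\psi$ has the sign of $P$, this forces $P$ to have $n$ simple zeros $0<x_1<\dots<x_n<1$.

The minimizer is unique. Indeed, every monic $\tilde P$ of degree $n$ satisfies

$$
\mathcal N_\tau(\tilde P)\ge\int_0^1\psi\tilde P\,dx=\int_0^1\psi P\,dx=\mathcal N_\tau(P),
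$$

with equality only if $\tilde P$ has the sign of $P$ almost everywhere. The functional is jointly continuous in $(\tau,P)$, and $\mathcal N_a\le\mathcal N_\tau\le\mathcal N_1$ keeps the minimizers bounded. Hence the zeros $x_j(\tau)$ are continuous in $\tau$.

**Step 2: locating the middle zero.** We claim that $x_{2r}(a)>a$. Suppose not, take $\tau=a$, and put $m=2r-1\ge3$.

The polynomial $Q=\prod_{x_j>a}(x-x_j)$ then has degree at most $m$. It satisfies $|Q|\le1$ on $[0,1]$ and $Q\psi\ge0$ on $(a,1)$.

Let $V$ be the monic Chebyshev polynomial of the second kind of degree $m$ for $[0,a]$. Then $\int_0^a|V|\,dx=a(a/4)^m$. Pairing its symmetric zeros shows that $V(x)\ge(x(x-a))^{m/2}$ for $x\ge a$. Since $\deg(QV)\le2m<n$, (17) and (18) give

$$
\frac14\int_I|Q|V\,dx\le\int_a^1\psi QV\,dx=-\int_0^a\psi QV\,dx\le0.32\cdot25^{-m}. \tag{19}
$$

Let $\rho(x)=\pi^{-1}\big((x-0.4)(0.9-x)\big)^{-1/2}$ be the arcsine density on $I$, and put

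$$
G(t)=\exp\int_I\rho(x)\log|x-t|\,dx .
$$

The classical formula for its logarithmic potential [5] gives $G\ge\frac18$ on $\mathbb R$, with equality on $I$. For $t\le0.4$ it gives $G(t)=\frac14\big(\sqrt{0.4-t}+\sqrt{0.9-t}\big)^2$. Thus $G(0)=0.625$, $G(a)>0.455$ and $\sqrt{G(0)G(a)}>0.53$. By Jensen's inequality,

$$
\int_I|Q|V\,dx\ge\exp\int_I\rho\log\frac{|Q|V}\rho\,dx\ge\frac\pi8\Big(\frac{0.53}8\Big)^m .
$$

Together with (19), this implies $\frac\pi{32}\,1.65^m\le0.32$. The left side exceeds $0.44$ for $m\ge3$, which proves the claim.

**Step 3: the polynomials.** Since $x_{2r}(a)>a$ and $x_{2r}(1)<1$, there is a $\tau$ with $x_{2r}(\tau)=\tau$. Put $x_0=0$. As $n$ is odd, $P$ is negative in $(0,1)$ exactly on the intervals $(x_{2j},x_{2j+1})$, $0\le j<2r$. The function $U_\tau$ equals $2$ on the first $r$ of these and $1$ on the last $r$.

With $\ell_j=1-x_js/4$, define

$$
F=s\prod_{j=1}^{r-1}\ell_{2j},\qquad R=\prod_{j=0}^{r-1}\ell_{2j+1},\qquad W=\prod_{j=r}^{2r-1}\ell_{2j},\qquad M=\prod_{j=r}^{2r-1}\ell_{2j+1}.
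$$

By (18), replacing $\eta$ with $U_\tau\mathbf 1_{\{P<0\}}$ changes the integral in (16) by $O(s^{n+1})$. Since

$$
\int_{x_{2j}}^{x_{2j+1}}\frac{s\,dx}{4-sx}=\log\frac{\ell_{2j}}{\ell_{2j+1}},
$$

we obtain

$$
2\log\frac\Theta s=\log\frac{WF^2}{s^2MR^2}+O(s^{4r}).
$$

This is (15).

For the commutative scheme, use Step 1 with $n=2r-1$ and $\tau=1$, for any $r\ge1$. The same formulas for $F$ and $R$ give $F=R\Theta+O(s^{2r+1})$. Then (14) holds with $M=W=R$, $T=1$ and $m=2r$. ∎

## Appendix F. Proof of Theorem 4.3: the ninth-order scheme

Let $L=h^{-2}(\Sigma-\Pi/6)$ and $Y=h^{-1}\Pi$. We use the same letters for symbols, matrices and their expansions (11). Define

$$
\begin{aligned}
F_h&=L+\alpha^{-1/2}a_FY, & R_h&=1+a_RY,\\
M_h&=\tfrac12+\sqrt\alpha\,L+a_MY, & W_h&=w_0+w_1\sqrt\alpha\,L+a_WY,
\end{aligned}
$$

with six real parameters to be chosen.

**Step 1: a change of variables.** The symmetric function $\Lambda=\Sigma-\Pi/6+\cdots$ is analytic in $(\Sigma,\Pi)$ near the origin. By the implicit function theorem, $\Sigma-\Pi/6=\Phi(\Lambda,\Pi)$ for a real analytic $\Phi$ with linear part $\Lambda$.

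On the curve $s=(2-2\cos\theta,\,2-2\cosh\theta)$ we have $\Lambda=0$ and $\Pi=-\theta^4+O(\theta^6)$. There,

$$
\Sigma-\tfrac16\Pi=\tfrac16\big(20-8\cos\theta-8\cosh\theta-4\cos\theta\cosh\theta\big)=-\frac{\theta^8}{3024}+O(\theta^{12}).
$$

Hence $\Phi(0,\Pi)=-\Pi^2/3024+O(\Pi^3)$. It follows that $L=h^{-2}\Phi(h^2\lambda,hY)$ is analytic near $h=0$ in the independent variables $(h,\lambda,Y)$. The coefficient of each power of $h$ is a polynomial in $(\lambda,Y)$, and

$$
L\big|_{h=0}=\lambda-Y^2/3024 .
$$

**Step 2: choice of the parameters.** We require

$$
\log\Big(-\frac{\alpha W_hF_h^2}{M_hR_h^2}\Big)=O(Y^3)\qquad\text{at }\lambda=i/\sqrt\alpha . \tag{20}
$$

These are three complex equations. At $h=0$, the constant term gives $(w_0,w_1)=(\frac12,1)$. With $\omega=\frac12+i$ and $\kappa=\sqrt\alpha/3024$, the other two equations become

$$
a_W-a_M=2\omega(a_R+ia_F),\qquad a_W^2-a_M^2=2\omega^2(a_F^2+a_R^2+2i\kappa).
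$$

Their imaginary parts give $a_R=-a_F/2$ and $a_F^2+a_R^2=\frac32\kappa$. Their real parts then determine $a_M$ and $a_W$. One solution is

$$
a_F=\big(\tfrac65\kappa\big)^{1/2},\qquad (a_R,a_M,a_W)=\big(-\tfrac12,\ \tfrac{55}{24},\ -\tfrac5{24}\big)\,a_F .
$$

In this form, the Jacobian is block triangular in the pairs $(w_0,w_1)$, $(a_F,a_R)$ and $(a_M,a_W)$. Its diagonal blocks are nonsingular, because $\omega\ne0$, $a_F\ne0$ and $a_M\ne a_W$. The implicit function theorem gives real parameters, analytic in $h$, that satisfy (20) for all small $h$.

**Step 3: consistency.** Let $D=\alpha W_hF_h^2+M_hR_h^2$. By (20) and complex conjugation, $D=O(Y^3)$ at both roots of $\alpha\lambda^2+1$. Every coefficient of the expansion of $D$ in $h$ therefore lies in the ideal generated by $\alpha\lambda^2+1$ and $Y^3$.

Under (11), $Y=h^3X_1X_2+O(h^5)$. Consequently $D=0$ in the ring

$$
\mathcal R=\mathbb R[X_1,X_2][[h]]\big/\big(\alpha\lambda^2+1,\ h^9\big).
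$$

In $\mathcal R$, the element $\lambda$ has inverse $-\alpha\lambda$. So $F_h=\lambda+O(h^2)$ and $R_h=1+O(h^3)$ are invertible there.

Choose even operators $\mathcal Z=-\alpha\lambda+O(h^2)$ and $\mathcal P$, polynomial in $h$, that represent $R_h/F_h$ and $\alpha W_h/R_h$. Put $\tilde z=g+\mathcal Zu$ and $\tilde p=\mathcal Pu$. The quantities (13) become

$$
F_hg+(F_h\mathcal Z-R_h)u,\qquad M_hg+(F_h\mathcal P+M_h\mathcal Z)u,\qquad(\alpha W_h-R_h\mathcal P)u .
$$

All three operators acting on $u$ vanish in $\mathcal R$. The second does so because it equals $D/(F_hR_h)$. By (1), $(\alpha\lambda^2+1)u=\lambda g-f$. Hence all three quantities are data expressions up to $O(h^9)$. Also, $\tilde z=g-\lambda p+O(h^2)=z+O(h^2)$.

**Step 4: stability.** As matrices, $-\frac23\Delta_h\preceq L\preceq-\Delta_h$ and $0\preceq Y\preceq-2h\Delta_h$. For small $h$, each of $F_h$, $M_h$ and $W_h$ therefore lies between $-c\Delta_h$ and $-C\Delta_h$, and $\|\Delta_h^{-1}R_h\|\le C$. The discrete Sobolev inequality gives $\|W_h^{-1}\|_\infty\le C$. Thus (12) holds, and Lemma D.1 with $q=9$ completes the proof. ∎
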